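\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\tdr}{\mathrm{TDR}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\eps}{\varepsilon}

\title{One Discovery per VC Dimension: The Minimax Regret of\\
Contextual Alpha-Investing in the Sparse Normal Means Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
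In contextual online multiple testing, hypotheses arrive one at a time with a p-value and a feature vector, and each significance level is chosen from the features and the earlier accept/reject decisions. Such a rule must learn its weights from its own discoveries, yet it needs good weights to make discoveries. We determine the cost of this circularity in the sparse normal means model. The horizon is known, and p-values are independent of features given the truth. The signals are weak: the context-free Benjamini--Hochberg threshold finds polynomially many of them, but only a vanishing fraction.

Let $D$ be the expected number of true discoveries at that threshold, and consider weight classes whose superlevel sets have VC dimension at most $d$. For rules that obey the usual alpha-wealth budget, the minimax loss of power against the best weighting in the class is $\min\{d/D,1\}+o(1)$, with constant exactly one. The upper bound holds for every such class and all feature distributions. It is attained by a deterministic, though not computationally efficient, rule with finite-sample control of the false discovery rate (FDR). The lower bound holds for a worst-case class, even if the p-value and true label of each discovery are revealed. Up to a constant factor, it also holds when FDR control at all times replaces the budget. A rule that may read all earlier p-values can learn classes of polynomially larger dimension.
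\end{abstract}

\section{Introduction}\label{sec:intro}

In online multiple testing, a stream of hypotheses has to be decided one at a time while the false discovery rate stays below a level $\alpha$. The standard tool is alpha-investing \cite{FS,AR,JM,RYWJ}: each test costs wealth, and each discovery earns some back. Hypotheses often come with features, such as the location of a genetic variant, that indicate where the wealth is best spent.

Chen and Kasiviswanathan \cite{CK} formalized this as the \emph{contextual online FDR control problem}. In their definition, the level of a test is a function of the features seen so far and of the earlier decisions. They proved FDR control for monotone rules. They also proposed to learn a weight function by treating earlier discoveries as true signals. Their power analysis assumes that informative weights are given. They left open whether training without labels produces such weights, and whether it converges.

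The difficulty is that discoveries are both the training data and the source of wealth. If signals are weak, a rule that does not yet know where to look makes few discoveries. It then has little to learn from and little to spend on exploration. The same situation arises whenever only significant results are recorded. How rich a model can be learned in this way, and how much power is lost while learning it?

We answer both questions in the sparse normal means model. Two numbers matter. The first is the VC dimension $d$ of the superlevel sets of the weights. The second is the expected number $D$ of true discoveries at the Benjamini--Hochberg (BH) threshold, which ignores the features. In our regime that threshold has power tending to zero, while the best weighting may have power tending to one. Our contributions are the following.

\begin{enumerate}
\item[\textbf{(1)}] \textbf{A Self-Trained Rule.} We construct a deterministic contextual alpha-investing rule that uses only features and earlier decisions. It needs the horizon and the weight class, but not the sparsity, the signal strength or the feature distributions. It controls the FDR in finite samples whenever null p-values are conditionally super-uniform (Theorem~\ref{thm:fdr}).

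\item[\textbf{(2)}] \textbf{An Oracle Inequality.} In the model of Section~\ref{sec:model}, for every weight class and all feature distributions,
\[
\text{power of the rule}\ \ge\ \text{power of the best weighting in the class}-\frac dD-o(1)
\]
(Theorem~\ref{thm:upper}). No member of the class has to describe the signals correctly. In particular, self-training attains the oracle's power when $d=o(D)$.

\item[\textbf{(3)}] \textbf{A Matching Lower Bound.} For some class of dimension at most $d$, every rule that learns from its discoveries and obeys the alpha-wealth budget loses $\min\{d/D,1\}-o(1)$ in the worst case. If FDR control at all times replaces the budget, an explicit constant multiple of this loss remains (Theorem~\ref{thm:lower}). Revealing the true labels of the discoveries does not help.

\item[\textbf{(4)}] \textbf{The Value of Negative Results.} A rule that may also read the p-values of accepted hypotheses attains the oracle's power for $d$ almost as large as the total number of signals (Proposition~\ref{prp:pvalues}). This number is polynomially larger than $D$.
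\end{enumerate}

The usual learning bounds suggest a loss of order $\sqrt{d/D}$, since $D$ examples estimate the class to that accuracy. Our rule does better because it does not learn the final weights from these examples. We show that slightly more than $d$ true discoveries inside a small region already give a crude weight that multiplies the discovery rate by a diverging factor. The wealth earned with the crude weight pays for a much larger and noisier sample, from which the final weights are learned in negligible time. The lower bound shows that slightly fewer than $d$ true discoveries can be of no use at all.

\subsection{Related Work}

Offline, p-value weighting was analyzed in \cite{GRW}, and methods that learn weights or thresholds from features include \cite{IH,LF,XZZT}. They fit their models to rejected and unrejected p-values alike. Online, Chen and Arias-Castro \cite{CA} showed that LORD attains the offline selection boundary of the sparse model without features. We work below that boundary. The structure-adaptive rule of Gang, Sun and Wang \cite{GSW} uses all earlier test statistics and has asymptotic FDR control. Lu et al.\ \cite{LHRWZ} use revealed labels to recycle wealth and to select scores. Regret criteria are studied by Hao et al.\ \cite{HZKW} for online testing and by Gu et al.\ \cite{GZSX} for treatment selection under partial feedback. We know of no earlier minimax result for learning a general class of weights from accept/reject decisions.

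Several of our tools are borrowed. The FDR proof uses the martingale bound of Katsevich and Ramdas \cite{KR} after an initial number of rejections, as in SupLORD \cite{XR}. The crude weight is Shtarkov's normalized maximum likelihood predictor \cite{Sh}, with unlabeled features standing in for future data as in random playout \cite{RSS}. Lemma~\ref{lem:small} uses double sampling with a large second sample, as in the theory of $\eps$-nets \cite{KPW}. Weak learning from about $d$ labeled examples was studied in \cite{HW}, and learning from one-sided feedback in \cite{HLL}. Our lower bound uses the variance calculation behind the leftover hash lemma \cite{ILL}.

\subsection{Notation and Organization}

For a measure $L$ and a function $g$, we write $Lg=\int g\,dL$. The standard normal density and survival function are $\varphi$ and $\bar\Phi$. Logarithms are natural. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as the horizon $n$ grows.

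\paragraph{Organization.} Section~\ref{sec:model} reviews the problem and fixes the model. Section~\ref{sec:rule} gives the rule and its FDR guarantee. Section~\ref{sec:power} analyzes its power, and Section~\ref{sec:lower} gives the lower bound. Full proofs are in the appendices.

\section{Contextual Online FDR Control: Background and Model}\label{sec:model}

At time $t\le n$ a hypothesis arrives with a context $X_t\in\cX$, a p-value $P_t\in(0,1)$ and an unobserved label $H_t\in\{0,1\}$. We call it a \emph{signal} if $H_t=1$. A rule chooses a level $\alpha_t\in[0,1]$ and decides $R_t=\one\{P_t\le\alpha_t\}$. Let $R(T)$, $V(T)$ and $S(T)$ count all, false and true discoveries up to time $T$. Define
\[
\fdp(T)=\frac{V(T)}{R(T)\vee1},\qquad \fdr(T)=\E[\fdp(T)],\qquad
\tdr=\E\Big[\frac{S(n)}{(\sum_{t\le n}H_t)\vee1}\Big].
\]
The true discovery rate $\tdr$ is the power. The target level $\alpha\in(0,1/2]$ is fixed throughout.

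\begin{Def}[Information and Budget]
A rule is \emph{decision-based} if $\alpha_t$ is a function of $X_1,\dots,X_t$ and $R_1,\dots,R_{t-1}$. It is \emph{discovery-based} if $\alpha_t$ may also depend on independent randomness and on the p-values and labels of the hypotheses rejected before time $t$. A rule is \emph{budgeted} if it always satisfies
\begin{equation}\label{eq:budget}
\sum_{t\le T}\alpha_t\le\alpha\,(R(T)+1)\qquad\text{for all }T\le n.
\end{equation}
\end{Def}

Decision-based rules are those of \cite[Definition 1]{CK}. A generalized alpha-investing rule is budgeted if its penalty for each test equals the level. This covers LORD++ \cite{RYWJ} and context-weighted LORD++ \cite{CK} with any weights.

\paragraph{Mixture Model.} Our power results use the mixture model of \cite[Section 5]{CK} with sparse normal alternatives. The triples $(H_t,X_t,P_t)$ are i.i.d., with
\[
H_t\sim\text{Bernoulli}(\pi),\qquad X_t\mid H_t=h\ \sim\ L_h .
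\]
Given $(H_t,X_t)$, the p-value is uniform if $H_t=0$. If $H_t=1$ it has distribution function
$F(a)=\bar\Phi(\bar\Phi^{-1}(a)-\mu)$, extended by $F(a)=1$ for $a\ge1$. We take
\begin{equation}\label{eq:regime}
\pi=n^{-\beta},\qquad \mu=\sqrt{2r\log n},\qquad \big(1-\sqrt{1-\beta}\big)^2<r<\beta<1,
\end{equation}
with $\beta$ and $r$ fixed. The space $\cX$ and the laws $L_0,L_1$ are arbitrary and may change with $n$. We write $L=(1-\pi)L_0+\pi L_1$ for the law of a context, and $K=n\pi$ for the expected number of signals.

\paragraph{Context-Free Discoveries.} A test at a constant level $a$ rejects with probability $G(a)=(1-\pi)a+\pi F(a)$. The population BH threshold \cite{BH,GW} is the unique $a_*\in(0,1)$ with $a_*=\alpha G(a_*)$. Put
\[
D=K\,F(a_*).
\]
The proof of Lemma~\ref{lem:gauss} shows that $D=n^{1-(\beta+r)^2/(4r)+o(1)}$. The lower limit on $r$ in \eqref{eq:regime} makes this exponent positive, and the upper limit gives $D=o(K)$. For $r>\beta$, LORD has full power without any context \cite{CA}.

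\paragraph{The Oracle.} We describe a class of weights through a family $\cA$ of measurable subsets of $\cX$ that contains their superlevel sets. We assume that $\emptyset\in\cA$ and that $\cA$ has VC dimension at most $d$, where $d\ge1$ may grow with $n$. To avoid questions of measurability we take $\cA$ countable. For example, $\cA$ may consist of the sets $\{\omega(\cdot\,;\theta)>s\}$ for a neural network $\omega$ with rational $\theta$ and $s$.

A level function $u:\cX\to[0,1]$ is \emph{feasible} if $\{u>p\}\in\cA$ for all $p\in(0,1)$ and
\[
(1-\pi)L_0u\le\alpha\big\{(1-\pi)L_0u+\pi L_1F(u)\big\}.
\]
The inequality says that testing at level $u(X_t)$ has marginal FDR at most $\alpha$. The oracle knows the model, and its power is
\[
\Opt=\sup\{L_1F(u):u\text{ feasible}\}.
\]
The \emph{regret} of a rule is $\Opt-\tdr$.

\section{A Self-Trained Alpha-Investing Rule}\label{sec:rule}

We first show how to obtain a useful weight from barely more than $d$ examples, and then define the rule. The proofs are in Appendix~\ref{app:rule}.

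\paragraph{Small Sets.} A class of dimension $d$ may be able to cover $d$ random points by one small set. Each further point costs about the mass of the set.

\begin{lem}\label{lem:small}
Let $\cA'$ be a countable family of VC dimension at most $d$, with $L(A)\le\eps$ for all $A\in\cA'$, where $0<\eps\le1$. If $Y_1,\dots,Y_k$ are i.i.d.\ from $L$, then
\[
\Pr[\text{some }A\in\cA'\text{ contains }Y_1,\dots,Y_k]\le2(3e)^k\eps^{k-d}.
\]
\end{lem}

\paragraph{The Crude Weight.} Take a nonempty family $\cA'$, a number $\eps\in(0,1)$, and contexts $Y_1,\dots,Y_m$, which we call \emph{seeds}. Take also lists $U_1,\dots,U_m$, each of $N=\lceil\eps^{-2}\rceil$ unlabeled contexts. Define, backwards in $j$,
\[
Z_m(x_1,\dots,x_m)=\max_{A\in\cA'}\eps^{-\#\{i:\,x_i\in A\}},\qquad
Z_{j-1}(x_1,\dots,x_{j-1})=\frac1N\sum_{x\in U_j}Z_j(x_1,\dots,x_{j-1},x).
\]
The crude weight is
\begin{equation}\label{eq:crude}
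\bar w=\frac1m\sum_{j=1}^m w_j,\qquad\text{where}\quad
w_j(x)=\frac{Z_j(Y_1,\dots,Y_{j-1},x)}{Z_{j-1}(Y_1,\dots,Y_{j-1})}.
\end{equation}

\begin{lem}[Learning from Slightly More than $d$ Examples]\label{lem:crude}
Let $\cA'$ be as in Lemma~\ref{lem:small}, and fix $A\in\cA'$ and $\eta>0$. Let the seeds be independent with $Y_j\sim Q_j$. Let the entries of the lists be i.i.d.\ from $L$, independently of the seeds. Then $\eps\le w_j\le1/\eps$ for every $j$. With probability at least $1-me^{-1/(8\eps)}-e^{-m}-e^{-2m\eta^2/9}$, we have $L\bar w\le2$ and
\[
\frac1m\sum_{j=1}^mQ_j\log w_j\ \ge\ \Big(\frac1m\sum_{j=1}^mQ_j(A)-\frac dm-\eta\Big)\log\frac1\eps-4 .
\]
\end{lem}

The coefficient of $d$ in this bound is one, which is the source of our sharp constant. The learner does not know which seeds lie in $A$, so false discoveries may be among them.

\paragraph{The Rule.} Let $n\ge1000$, and set
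\[
\lambda=\lceil\log n\rceil,\quad \delta=\frac1\lambda,\quad \ell=\Big\lfloor\frac n{\lambda^3}\Big\rfloor,\quad
\alpha'=\alpha(1-5\delta),\quad \eps=e^{-\lambda^{1/2}},\quad \Lambda=e^{\lambda^{1/4}},\quad \zeta=\frac{d\lambda^2}{\ell}.
\]
The stream is cut into \emph{rounds} of $\ell$ hypotheses, the last of which may be incomplete. A round with weight $w$ and budget $B$ uses the levels
\begin{equation}\label{eq:level}
\alpha_t=\min\big\{Bw(X_t)/\ell,\ 1/2,\ B-(\text{sum of the earlier levels of this round})\big\}.
\end{equation}
The \emph{yield} of a round is its number of rejections.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Self-Trained Alpha-Investing}

\smallskip
\textbf{Setup.} Use level $0$ for two rounds. Let $\hat L$ be the empirical law of the contexts of the first round, and let $\cA'=\{A\in\cA:\hat L(A)\le\eps/4\}$. Consecutive blocks of $N$ contexts of the second round serve as $U_1,U_2,\dots$

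\smallskip
\textbf{Search.} Run rounds with $w\equiv1$. The first has budget $\alpha\delta$. If its yield is below $\lambda^2/\alpha$, use level $0$ from then on. Each later search round has budget $\alpha'$ times the yield of the previous search round. The seeds are the contexts rejected in search rounds after the $\lambda$th.

\smallskip
\textbf{Trial.} After search rounds $2\lambda,3\lambda,\dots$, let $y$ be the latest search yield. Compute $\bar w$ from all seeds so far by \eqref{eq:crude}, putting $\bar w=0$ if $m=0$ or $mN>\ell$. Run one round with weight $\bar w/4$ and budget $\alpha\delta y$. If its yield is at least $\Lambda y$, go to the survey. Otherwise resume the search.

\smallskip
\textbf{Survey.} Run one round with $w\equiv1$ and budget $\alpha'\Lambda y$. For each integer $j$ with $\zeta\le2^{-j}\le\eps/4$, consider the sets $A\in\cA$ with $\hat L(A)\le2^{-j}$. Let $A_j$ be one that contains the most contexts rejected in this round. Put
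\[
\hat w=\frac1{12\lambda}\sum_j2^j\,\one_{A_j}.
\]
\textbf{Harvest.} Run all remaining rounds with weight $\hat w$. Each has budget $\alpha'$ times the yield of the preceding round.
}}
\medskip

Ties are broken by a fixed enumeration of $\cA$. Each rejection contributes at most $\alpha'+\alpha\delta$ to later budgets, so
\begin{equation}\label{eq:spend}
\sum_{t\le T}\alpha_t\le\alpha\delta+\alpha(1-4\delta)R(T-1).
\end{equation}
The rule is therefore decision-based and budgeted. It is a contextual generalized alpha-investing rule in the sense of \cite{CK}, with initial wealth $\alpha\delta$, penalty $\alpha_t$ and reward $\alpha(1-4\delta)$. It need not be monotone in the earlier decisions, so its FDR control requires a separate argument.

\begin{thm}[FDR Control]\label{thm:fdr}
Let $\cG_t$ be the sigma-field generated by $(H_s,X_s,P_s)_{s<t}$ and $(H_t,X_t)$. Suppose that $\Pr[P_t\le a\mid\cG_t]\le a$ on $\{H_t=0\}$, for all $t$ and all $a\in[0,1]$. Then the self-trained rule satisfies
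\[
\E\Big[\max_{T\le n}\fdp(T)\Big]\le\alpha .
\]
\end{thm}

This theorem does not assume the mixture model. It gives FDR control at all fixed and random times.

\section{Statistical Power of the Self-Trained Rule}\label{sec:power}

\begin{thm}[Oracle Inequality]\label{thm:upper}
In the mixture model with \eqref{eq:regime}, the self-trained rule satisfies
\[
\tdr\ \ge\ \Opt-\frac dD-o(1).
\]
The $o(1)$ term is uniform over $d$, $\cX$, $\cA$, $L_0$ and $L_1$.
\end{thm}

The proof, in Appendix~\ref{app:power}, follows the stages of the rule. The search quickly settles at the level $a_*$, so by time $\tau n$ it has made about $\tau D$ true discoveries. A fraction of at least about $\Opt$ of them lie in one small set of $\cA$. Once $\tau D\cdot\Opt$ exceeds $d$, Lemma~\ref{lem:crude} makes a trial succeed.

The survey then finds far more than $d$ signals. Most of its rejections are false, but by Lemma~\ref{lem:small} no small set contains many of the false ones. Hence $\hat w$ is as good as the oracle's weight, up to logarithmic factors that do not affect the limiting power. The harvest lasts a fraction $1-\tau$ of the stream, and its contribution to the power is $(1-\tau)\Opt\approx\Opt-d/D$.

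A rule that reads p-values can carry out a survey without rejecting anything, and so without paying for it.

\begin{prp}[Reading All p-Values]\label{prp:pvalues}
Fix $\gamma>0$. If levels may depend on all earlier p-values, there is a budgeted rule with the guarantee of Theorem~\ref{thm:fdr} such that, in the mixture model with \eqref{eq:regime}, $\tdr\ge\Opt-o(1)$. This holds uniformly over $L_0$, $L_1$ and classes with $d\le Kn^{-\gamma}$.
\end{prp}

\section{Limits of Learning from Discoveries}\label{sec:lower}

\begin{thm}[Lower Bound]\label{thm:lower}
Assume \eqref{eq:regime}. For every sequence $d=d_n\ge1$ there are finite spaces $\cX$ and families $\cA$ of VC dimension at most $d$ with the following property. For every discovery-based rule there are laws $L_0,L_1$ with $\Opt=1-o(1)$ such that:
\begin{enumerate}
\item[(a)] if the rule is budgeted, then $\ \Opt-\tdr\ge\min\{d/D,1\}-o(1)$;
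\item[(b)] if the rule has $\max_{T\le n}\fdr(T)\le\alpha$ in the mixture model for all context laws, then
\[
\Opt-\tdr\ \ge\ (1-\alpha)\,\frac{2r}{\beta+r}\,\min\{d/D,1\}-o(1).
\]
\end{enumerate}
The rule may know $n$, $\beta$, $r$, $\cA$ and the marginal law $L$ of the contexts.
\end{thm}

In the construction, the signals lie on an unknown hyperplane over a finite field, and each true discovery supplies one linear equation. Until there are almost $d$ equations, the rule's observations are asymptotically indistinguishable from those of a stream whose contexts are pure noise. In such a stream, a budgeted rule cannot find signals faster than at the BH rate. The proof is in Appendix~\ref{app:lower}. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main conclusion.

\begin{cor}[Minimax Regret]\label{cor:minimax}
In the mixture model with \eqref{eq:regime},
\[
\sup_{\cX,\cA:\ \mathrm{VC}(\cA)\le d}\ \ \inf_{\text{rule}}\ \ \sup_{L_0,L_1}\ (\Opt-\tdr)\ =\ \min\Big\{\frac dD,\,1\Big\}+o(1).
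\]
The infimum may be over budgeted decision-based rules or over budgeted discovery-based rules. If FDR control at all times replaces the budget, the minimax regret tends to zero if and only if $d=o(D)$.
\end{cor}

\begin{example}
Let $\beta=0.5$ and $r=0.1$. There are about $n^{0.5}$ signals, and $D=n^{0.1+o(1)}$. Self-training attains the oracle's power for every class of dimension $n^{0.09}$. For some class of dimension at most $n^{0.11}$, every budgeted discovery-based rule has worst-case power tending to zero, while the oracle's power tends to one. A rule that reads the p-values of accepted hypotheses attains the oracle's power for every class of dimension $n^{0.49}$.
\end{example}

\section{Conclusion}

In the sparse normal means regime \eqref{eq:regime}, a budgeted rule that learns from its own discoveries has minimax regret $\min\{d/D,1\}+o(1)$. Training on past discoveries can therefore be optimal, and the number of context-free discoveries determines how rich a model is guaranteed to be learnable.

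Our power bounds are asymptotic, and our rule is not computationally efficient. The lower bound concerns a worst-case class, so particular classes may be easier. The exact constant under FDR control alone remains open, as does the case where signal strength depends on the context. We have not analyzed the gradient method of \cite{CK}. Its smoothed objective reads the p-values of accepted hypotheses, so Theorem~\ref{thm:lower} does not apply to it.

\appendix

\section{Missing Details from Section~\ref{sec:rule}}\label{app:rule}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
The bound exceeds one if $k\le d$, so let $k>d$. Extend the sample to $M=\lceil k/\eps\rceil$ i.i.d.\ points, which adds at most $k/\eps$ points. If a set of $\cA'$ contains the first $k$ points, then by Markov's inequality it contains at most $2k$ of the new points with conditional probability at least $1/2$. So the probability in the lemma is at most twice the probability that some set contains the first $k$ points and at most $3k$ points in all.

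By Sauer's lemma, $\cA'$ cuts out at most $(eM/d)^d$ subsets of the $M$ points. After a uniformly random permutation, a given subset of size at most $3k$ contains the first $k$ points with probability at most $(3k/M)^k$. Finally, since $(ek/d)^d\le e^k$,
\[
\Big(\frac{eM}d\Big)^d\Big(\frac{3k}M\Big)^k=\Big(\frac{ek}d\Big)^d3^k\Big(\frac kM\Big)^{k-d}\le(3e)^k\eps^{k-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
Changing one argument changes $Z_m$ by a factor of at most $1/\eps$. Averaging preserves this property, so $\eps\le w_j\le1/\eps$.

The function $g=Z_j(Y_1,\dots,Y_{j-1},\cdot)$ is independent of $U_j$, and $g/\sup g$ takes values in $[\eps,1]$. By the Chernoff bound, the average of $g$ over $U_j$ is below $Lg/2$ with probability at most $e^{-N\eps/8}\le e^{-1/(8\eps)}$. Outside these $m$ events, $Lw_j\le2$ for all $j$.

The expectation of $Z_0$ equals that of $Z_m$ at $m$ independent draws from $L$. Also,
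\[
Z_m(x_1,\dots,x_m)\le\sum_{I\subseteq\{1,\dots,m\}}\eps^{-|I|}\,\one\{\text{some set of }\cA'\text{ contains }x_i\text{ for all }i\in I\}.
\]
Lemma~\ref{lem:small} gives $\E Z_0\le2(1+3e)^m\eps^{-d}\le e^{3m}\eps^{-d}$. Hence $Z_0\le e^{4m}\eps^{-d}$ with probability at least $1-e^{-m}$. In that case, by telescoping,
\[
\sum_j\log w_j(Y_j)=\log\frac{Z_m(Y_1,\dots,Y_m)}{Z_0}\ge\Big(\sum_j\one\{Y_j\in A\}-d\Big)\log\frac1\eps-4m .
\]
The variable $\log w_j(Y_j)/\log(1/\eps)-\one\{Y_j\in A\}$ lies in $[-2,1]$. Given the lists and the earlier seeds, its mean is $Q_j\log w_j/\log(1/\eps)-Q_j(A)$. By the Hoeffding--Azuma inequality, the sum of these variables exceeds the sum of their conditional means by $m\eta$ with probability at most $e^{-2m\eta^2/9}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
The process $\exp\{\delta V(T)-(e^\delta-1)\sum_{t\le T}\alpha_t\}$ is a nonnegative supermartingale that starts at one. Let $\xi\ge0$ be the logarithm of its maximum. Ville's inequality gives $\Pr[\xi>x]\le e^{-x}$, so $\E\xi\le1$. Since $e^\delta-1\le\delta(1+\delta)$,
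\[
V(T)\le(1+\delta)\sum_{t\le T}\alpha_t+\lambda\xi\qquad\text{for all }T.
\]
If $R(T)\ge\lambda^2/\alpha$, then \eqref{eq:spend} gives $\sum_{t\le T}\alpha_t\le\alpha(1-3\delta)R(T)$, and so $\fdp(T)\le\alpha(1-2\delta)+\alpha\delta\xi$.

If $R(T)<\lambda^2/\alpha$, all rejections so far belong to the first search round. That round contains a false rejection with probability at most its budget $\alpha\delta$. Combining the two cases,
\[
\E\Big[\max_T\fdp(T)\Big]\le\alpha(1-2\delta)+\alpha\delta+\alpha\delta=\alpha.\qedhere
\]
\end{proof}

\section{Missing Details from Section~\ref{sec:power}}\label{app:power}

From now on $n$ is large, and $\kappa=(\beta-r)/(\beta+r)$.

\begin{lem}[Gaussian Estimates]\label{lem:gauss}
There are constants $c\in(0,\beta)$ and $\bar\kappa\in(0,1)$ such that the following hold.
\begin{enumerate}
\item[(a)] $F$ is concave, and $aF'(a)/F(a)\le\bar\kappa$ on $[n^{-2},1)$. Hence $F(va)\ge v^{\bar\kappa}F(a)$ when $n^{-2}\le va\le a\le1$.
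\item[(b)] If $1\le\Gamma\le n^{o(1)}$, then $F(\Gamma a_*)=\Gamma^{\kappa+o(1)}F(a_*)$.
\item[(c)] $na_*\ge n^c$, $\ n^c\le KF(1/n)\le D\le Kn^{-c}$, and $F(\pi n^c)\to0$.
\item[(d)] If $1\le\Gamma\le\lambda^{O(1)}$, then $\sup_{a\ge0}\{F(\Gamma a)-F(a)\}\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z=\bar\Phi^{-1}(a)$ and $h=\varphi/\bar\Phi$. Then $F'(a)=e^{\mu z-\mu^2/2}$ decreases in $a$, and $aF'(a)/F(a)=h(z-\mu)/h(z)$. The derivative $(\log h)'(z)=h(z)-z$ is the mean residual life of a standard normal variable, which is decreasing. So $\log h$ is concave, and $aF'(a)/F(a)$ decreases in $a$.

For $a=n^{-s+o(1)}$ with $s>r$, the normal tail estimate gives
\[
F(a)=n^{-(\sqrt s-\sqrt r)^2+o(1)},\qquad
\frac{aF'(a)}{F(a)}\to1-\sqrt{r/s},\qquad
\frac{\pi F(a)}a=n^{2\sqrt{sr}-r-\beta+o(1)}.
\]
Taking $s=2$ proves (a). The function $\pi F(a)/a$ is decreasing and equals $1/\alpha-1+\pi$ at $a_*$. Therefore $a_*=n^{-s_*+o(1)}$ with $s_*=(\beta+r)^2/(4r)$, and \eqref{eq:regime} gives $\beta<s_*<1$. Since $1-\sqrt{r/s_*}=\kappa$, (b) follows. Part (c) follows for small $c<\beta-r$, because $KF(1/n)=n^{2\sqrt r-r-\beta+o(1)}$ has a positive exponent.

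A signal has $P=\bar\Phi(\mu+Z)$ with $Z$ standard normal, and $h(x)\ge x$. On $\{Z\ge-\mu/2\}$, the event $a<P\le\Gamma a$ therefore confines $Z$ to an interval of length at most $2\log\Gamma/\mu=o(1)$. This proves (d).
\end{proof}

\paragraph{Uniform Deviations.} We use two standard facts about a family of VC dimension at most $d$ and the empirical law $\hat Q$ of $m$ i.i.d.\ draws from a law $Q$. First, $\sup_A|\hat Q(A)-Q(A)|\to0$ in probability as $m/d\to\infty$, uniformly over $Q$ and the family \cite{VC}. Second, by the relative deviation inequalities \cite[Theorem 5.1]{BBL}, with probability at least $1-2/n$ all sets $A$ satisfy
\begin{equation}\label{eq:relative}
|\hat Q(A)-Q(A)|^2\le\frac{4\{d\log(2m+1)+\log(4n)\}}m\,\max\{\hat Q(A),Q(A)\}.
\end{equation}
For $m=\ell$ the fraction is at most $\zeta$. So, w.h.p.,
\begin{equation}\label{eq:Lhat}
L(A)\le2\hat L(A)+\zeta\quad\text{and}\quad\hat L(A)\le2L(A)+\zeta\qquad\text{for all }A\in\cA .
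\end{equation}

\paragraph{Concentration within a Round.} Fix a small $c'>0$ and condition on the history before a round. In search and survey rounds $B\le\alpha'\ell$, so the level is the constant $B/\ell$.

Suppose instead that $Lw\le1/2$ and $B\ge n^{c'}$. The sum of $\min\{Bw(X_t)/\ell,1/2\}$ over the round has mean at most $B/2$ and variance at most $B/4$. So, except with probability $1/B$, the third term in \eqref{eq:level} can be dropped.

Without that term, the numbers of all, true and false rejections are binomial. Each one whose mean is at least $n^{c'}$ lies within a factor $1\pm n^{-c'/4}$ of its mean, except with probability $n^{-c'/2}$. There are $O(\lambda^3)$ rounds, so w.h.p.\ these conclusions hold in every round in which their conditions hold. We use them below without further comment.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\eta>0$. It suffices to show $\tdr\ge\Opt-d/D-2\eta-o(1)$, with estimates that depend only on $\alpha,\beta,r,\eta$. We may assume $\Opt\ge d/D+2\eta$. Then $d\le D$, so $\zeta=o(\pi)$ by Lemma~\ref{lem:gauss}(c). Put
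\[
\tau=\frac{d/D+\eta}{\Opt}\in[\eta,1-\eta].
\]
We condition on the first round and assume \eqref{eq:Lhat}. Every set of $\cA'$ then has $L(A)\le\eps$ and $L_0(A)\le2\eps$.

Choose a feasible $u$ with $L_1F(u)\ge\Opt-1/n$. Feasibility gives $Lu\le\pi\alpha/(1-\alpha)+\pi\le2\pi$. By Markov's inequality and \eqref{eq:Lhat},
\begin{equation}\label{eq:levelsets}
\hat L(u>p)\le5\pi/p\qquad\text{for all }p\in(0,1).
\end{equation}
In particular $A^*=\{u>\pi n^c\}$ belongs to $\cA'$. Also $L_1(A^*)\ge L_1F(u)-F(\pi n^c)\ge\Opt-o(1)$.

In Steps 1 and 2 we analyze the run in which the search resumes after every trial. The actual run agrees with it until the end of the first successful trial.

\medskip\noindent\emph{Step 1: the search settles at $a_*$.}
Let $a_k$ be the level of the $k$th search round, and let $I=[1/n,3a_*/2]$. We have $a_1=\alpha\delta/\ell\in I$. If $a_k\in I$, the mean yield is at least $\ell\pi F(1/n)\ge n^{c/2}$. So the rule does not stop after the first search round, and $a_{k+1}=(1+o(1))\,\alpha G(a_k)$.

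On $I$ we have $a/G(a)\le3\alpha/2\le3/4$. With Lemma~\ref{lem:gauss}(a), this gives $0\le aG'(a)/G(a)\le\varrho$, where $\varrho=1-(1-\bar\kappa)/4<1$. Since $\alpha G(a_*)=a_*$, the mean value theorem gives
\[
\log(a_{k+1}/a_*)=\vartheta_k\log(a_k/a_*)+o(1),\qquad \vartheta_k\in[0,\varrho].
\]
By induction all $a_k$ lie in $I$, and $a_k=(1+o(1))a_*$ uniformly for $k>\lambda$. The yields of these rounds are
\begin{equation}\label{eq:yield}
y=(1+o(1))\,\frac{\ell a_*}\alpha=(1+o(1))\,\frac{\ell\pi F(a_*)}{1-\alpha}=(1+o(1))\,\frac\ell n\cdot\frac D{1-\alpha}.
\end{equation}

\medskip\noindent\emph{Step 2: a trial succeeds by time $\tau n+o(n)$.}
Consider the first trial that starts after time $\tau n$. It ends at time $\tau n+o(n)$. By \eqref{eq:yield} it uses $m=(1+o(1))\tau D/(1-\alpha)$ seeds, and $mN\le\ell$.

The search levels depend only on earlier search decisions. So, given the search decisions before this trial, the seeds are independent of each other and of the lists. Their laws are $Q_j=\omega_jL_0+(1-\omega_j)L_1$. Here $\omega_j=(1-\pi)a_k/G(a_k)=\alpha+o(1)$ for a seed from round $k$. Hence
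\[
\frac1m\sum_jQ_j(A^*)-\frac dm\ \ge\ (1-\alpha)\Big(\Opt-\frac d{\tau D}\Big)-o(1)\ \ge\ \frac\eta2-o(1).
\]
Apply Lemma~\ref{lem:crude} with $\eta/8$ in place of $\eta$. W.h.p., $L\bar w\le2$ and $m^{-1}\sum_jQ_j\log w_j\ge(\eta/4)\log(1/\eps)$.

Because $|\log w_j|\le\log(1/\eps)$, replacing each $Q_j$ by $\alpha L_0+(1-\alpha)L_1$ changes this average by $o(\log(1/\eps))$. Jensen's inequality gives $\log\bar w\ge m^{-1}\sum_j\log w_j$ and $L_0\log\bar w\le\log4$. Therefore $L_1\log\bar w\ge(\eta/5)\log(1/\eps)$. Since $\bar w\le1/\eps$,
\[
L_1\big(\bar w\ge\eps^{-\eta/10}\big)\ge\eta/10 .
\]
On this set, the level of the trial is at least $\Gamma a_*$, where $\Gamma=\delta\eps^{-\eta/10}/5$. By Lemma~\ref{lem:gauss}(b) and \eqref{eq:yield}, the mean yield of the trial is at least
\[
\ell\pi\,\frac\eta{10}\,\Gamma^{\kappa/2}F(a_*)\ \ge\ \frac\eta{40}\,\Gamma^{\kappa/2}y\ \ge\ 2\Lambda y .
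\]
The last step holds because $\log\Gamma$ has order $\lambda^{1/2}$, while $\log\Lambda=\lambda^{1/4}$. So this trial succeeds w.h.p.

\medskip\noindent\emph{Step 3: the survey learns the weights.}
Whichever trial ends the search, \eqref{eq:yield} holds. The survey therefore tests fresh data at level $(1+o(1))\Lambda a_*$. Its numbers $m_1$ of true and $m_0$ of false rejections satisfy
\[
m_1\ge\frac{\Lambda^{\kappa/2}D}{4\lambda^3},\qquad m_0\le\Lambda D .
\]
In particular $m_1/D\to\infty$. Given the labels and decisions of the round, the contexts of these rejections are i.i.d.\ from $L_1$ and from $L_0$ respectively.

Let $k=2\lceil D\rceil$, so that $k\ge2d$. By Lemma~\ref{lem:small} for $L_0$, the probability that some set of $\cA'$ contains $k$ of the false rejections is at most
\[
\binom{m_0}k\,2(3e)^k(2\eps)^{k-d}\le2\big(3e^2\Lambda\sqrt{2\eps}\big)^k\to0 .
\]
Now $k=o(m_1)$ and $m_1/d\to\infty$. So, w.h.p.\ and uniformly over $A\in\cA'$, the number of rejected contexts in $A$ is $m_1(L_1(A)+o(1))$.

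For $p\in[\pi n^c,1)$, choose $j$ with $5\pi/p\le2^{-j}<10\pi/p$. This $j$ is among those used in the survey. By \eqref{eq:levelsets}, the set $\{u>p\}$ was a candidate for $A_j$. So $L_1(A_j)\ge L_1(u>p)-o(1)$, uniformly in $p$. On $A_j$ we have $120\lambda\pi\hat w>p$. Integrating against $dF(p)$ and using $F(\pi n^c)\to0$, we get
\[
L_1F(120\lambda\pi\hat w)\ge L_1F(u)-o(1).
\]
By Lemma~\ref{lem:gauss}(d) and $F(1/2)\to1$, it follows that
\begin{equation}\label{eq:learned}
L_1F\big(v\pi\hat w\wedge\tfrac12\big)\ge\Opt-o(1)\qquad\text{for every constant }v>0 .
\end{equation}
There are at most $2\lambda$ indices $j$, and $L(A_j)\le3\cdot2^{-j}$ by \eqref{eq:Lhat}. Hence $L\hat w\le1/2$.

\medskip\noindent\emph{Step 4: the harvest attains the oracle's power.}
Write the budget of the $k$th harvest round as $v_k\ell\pi$. The first budget is at least $n^{c/3}$, so $v_1\ge1/n$. For $v\in[1/n,1]$, apply Lemma~\ref{lem:gauss}(a) at the contexts where $\pi\hat w\ge1/n$. Together with \eqref{eq:learned}, this gives
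\[
L_1F\big(v\pi\hat w\wedge\tfrac12\big)\ge v^{\bar\kappa}\Big\{L_1F\big(\pi\hat w\wedge\tfrac12\big)-F(1/n)\Big\}\ge\eta\,v^{\bar\kappa}.
\]
Thus $v_{k+1}\ge(\alpha\eta/4)(v_k\wedge1)^{\bar\kappa}$. Put $v_\infty=(\alpha\eta/4)^{1/(1-\bar\kappa)}$. By induction,
\[
v_k\ge v_\infty\,\min\{1,v_1/v_\infty\}^{\bar\kappa^{k-1}}\ge\min\{v_1,v_\infty\}.
\]
So budgets and mean yields stay polynomially large, as the concentration bounds require. For $k>\lambda$ we get $v_k\ge v_\infty/2$. By \eqref{eq:learned}, each such complete round makes at least $\ell\pi(\Opt-o(1))$ true discoveries.

These rounds cover at least $(1-\tau-o(1))n$ hypotheses. So, w.h.p.,
\[
S(n)/K\ge(1-\tau)\Opt-o(1)=\Opt-d/D-\eta-o(1).
\]
The number of signals is $(1+o(1))K$ w.h.p., which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:pvalues}]
Use level $0$ in the first round, and record $\hat L$ and the counts
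\[
C_i(A)=\#\{t\le\ell:\ X_t\in A,\ P_t\le2^{-i}\},\qquad 1\le i\le2\lambda .
\]
For each $i$, and each $j$ with $\zeta\le2^{-j}\le\eps/4$, let $A_{ij}$ maximize $C_i$ subject to $\hat L(A)\le2^{-j}$. Put $\hat w=\sum_{i,j}2^j\one_{A_{ij}}/(24\lambda^2)$. Run the first search round with its stopping condition, and then the harvest. Inequality \eqref{eq:spend} and the proof of Theorem~\ref{thm:fdr} still apply.

Since $d\le Kn^{-\gamma}$, we have $\zeta=o(\pi)$. Choose $u$ as before. On the event \eqref{eq:Lhat}, we have \eqref{eq:levelsets} and $L\hat w\le1/2$.

Fix $\eta>0$ and take $p<1$ with $F(p)\ge\eta$, so that $p\ge\pi n^c$. Choose $j$ as in Step 3, and $i$ with $p/\lambda\le2^{-i}<2p/\lambda$. Every candidate $A$ for $A_{ij}$ has $L(A)\le30\pi/p$. So the set $A\times[0,2^{-i}]$ has probability
\[
\pi\big\{F(2^{-i})L_1(A)+O(1/\lambda)\big\}.
\]
Apply \eqref{eq:relative} to these product sets, with a union bound over $i$. W.h.p., $C_i(A)/\ell$ is uniformly within $o(\pi)$ of this probability. Lemma~\ref{lem:gauss}(d) gives $F(2^{-i})\ge\eta-o(1)$. Hence $L_1(A_{ij})\ge L_1(u>p)-o(1)$, uniformly in these $p$.

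Integrating as in Step 3 gives $L_1F(240\lambda^2\pi\hat w)\ge\Opt-\eta-o(1)$. Since $\eta$ is arbitrary, \eqref{eq:learned} holds. The first harvest budget is at least $n^{c/3}$ by Step 1. So Step 4 applies with $\tau=0$ whenever $\Opt$ is bounded away from zero, and this proves the claim.
\end{proof}

\section{Missing Details from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $d>D$, replace $d$ by $\lfloor D\rfloor$. We may thus assume $d\le D$.

\medskip\noindent\emph{Step 1: the construction.}
Choose a prime $q\in[n^\beta/4,n^\beta/2]$. Let $\cX=\mathbb F_q^d\times\mathbb F_q$. Let $\cA$ consist of $\emptyset$ and the sets
\[
A_\theta=\{(\mathbf z,z_0):z_0=\langle\theta,\mathbf z\rangle\},\qquad\theta\in\mathbb F_q^d .
\]
Among any $d+1$ points, one has a vector $\mathbf z$ that is a linear combination of the others. If some $A_\theta$ contains all the points, then every set of $\cA$ that contains the other $d$ contains this one as well. So the VC dimension is at most $d$.

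Under $\PP_\theta$, contexts are uniform on $\cX$ and $\Pr[H_t=1\mid X_t]=q\pi\,\one\{X_t\in A_\theta\}$. This is an instance of the mixture model. The function $u=(\alpha/8)\one_{A_\theta}$ has $Lu\le\alpha\pi/2$ and $L_1F(u)=F(\alpha/8)\to1$. So it is feasible, and $\Opt\to1$.

Let $\bar\PP$ be the average of $\PP_\theta$ over uniform $\theta$. It suffices to bound the power under $\bar\PP$. Let $\PP_\circ$ be the mixture model in which $L_0$ and $L_1$ are both uniform. Passing to a subsequence, assume $d/D\to\rho$. There is nothing to prove if $\rho=0$, so let $\rho\in(0,1]$.

Fix $\eta\in(0,1)$ and define
\[
\sigma=\min\Big\{t\le n:\ \sum_{s\le t}\pi F(\alpha_s)>(1-\eta)d\Big\},
\]
with $\sigma=n+1$ if there is no such $t$. The \emph{transcript} is everything the rule has observed, including its own randomness, up to the choice of $\alpha_\sigma$. If $\sigma=n+1$, it is the whole observed history.

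\medskip\noindent\emph{Step 2: the laws of the transcript under $\bar\PP$ and $\PP_\circ$ have total variation distance $o(1)$.}
Let $\nu_t$ be the posterior of $\theta$ after $t$ tests, viewed as a function of the observations. Put
\[
M_t=\max_\theta\nu_t(\theta),\qquad p_t=\nu_{t-1}\{\theta:X_t\in A_\theta\}.
\]
Call $t$ \emph{balanced} if $|qp_t-1|\le n^{-2}$. We only use $\nu_t$ while all times up to $t$ are balanced, in which case it is well defined.

Under each of our laws, $X_t$ is uniform and independent of the past. The events $\{X_t\in A_\theta\}$ have probability $1/q$ and are pairwise independent. Given the past, $p_t$ therefore has mean $1/q$ and variance at most $M_{t-1}/q$. By Chebyshev's inequality,
\begin{equation}\label{eq:balanced}
\PP_\circ[\,t\text{ is not balanced}\mid\text{past}\,]\le n^{-2}\qquad\text{whenever }M_{t-1}\le n^{-7}.
\end{equation}

Write $a=\alpha_t$. Given the past and $X_t$, a true discovery, a false discovery and an acceptance have probabilities
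\[
\pi\chi F(a),\qquad(1-\pi\chi)a,\qquad1-a-\pi\chi\,(F(a)-a).
\]
Here $\chi=q\one\{X_t\in A_\theta\}$ under $\PP_\theta$, $\chi=qp_t$ under $\bar\PP$, and $\chi=1$ under $\PP_\circ$. Given the outcome, the p-value of a discovery has the same law in all these models. It affects neither the posterior nor any likelihood ratio.

At a balanced time, the likelihood ratio of $\bar\PP$ to $\PP_\circ$ is multiplied by at least $1-2n^{-2}$. Also, $M_t/M_{t-1}$ is at most $2q$, $e^{4\pi}$ or $e^{4\pi F(a)}$ in the three cases. For the last case we use $F(a)-a\le(1-a)F(a)$. So if $t<\sigma$ and all times up to $t$ are balanced,
\begin{equation}\label{eq:entropy}
\log M_t\le-d\log q+S(\sigma-1)\log(2q)+4\pi V(\sigma-1)+4d .
\end{equation}

Under $\PP_\circ$, the difference $S(\sigma-1)-\sum_{s<\sigma}\pi F(\alpha_s)$ is a sum of martingale differences with variance at most $d$. Since $F(a)\ge a$, we also have $\E_\circ[\pi V(\sigma-1)]\le d$. So, w.h.p.,
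\[
S(\sigma-1)\le(1-\eta/2)d\qquad\text{and}\qquad\pi V(\sigma-1)\le d\sqrt\lambda .
\]
On this event the right side of \eqref{eq:entropy} is at most $-(\eta/2)d\log q+O(d\sqrt\lambda)$. This is below $-7\log n$, because $d\to\infty$. So the first unbalanced time $t<\sigma$, if there is one, has $M_{t-1}\le n^{-7}$.

By \eqref{eq:balanced} and a union bound, all times before $\sigma$ are balanced w.h.p.\ under $\PP_\circ$. The likelihood ratio $\mathrm{LR}$ of the transcript is then at least $(1-2n^{-2})^n$. The total variation distance equals $\E_\circ[(1-\mathrm{LR})_+]$, so it tends to zero.

\medskip\noindent\emph{Step 3: almost all signals before time $\sigma$ are missed.}
By Step 2, $S(\sigma-1)\le d=o(K)$ w.h.p.\ under $\bar\PP$ as well. Under $\bar\PP$ the labels are i.i.d.\ Bernoulli$(\pi)$. By Kolmogorov's inequality, w.h.p.\ $\sum_{s\le t}H_s=\pi t+o(K)$ uniformly in $t$. Using Step 2 again for the law of $\sigma$, the power under $\bar\PP$ satisfies
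\begin{equation}\label{eq:missed}
1-\tdr\ \ge\ \E_\circ[\sigma/n]-o(1)\ \ge\ \int_0^{\rho'}\PP_\circ[\sigma>\tau n]\,d\tau-o(1),\qquad \rho'=(1-\eta)\rho .
\end{equation}

\medskip\noindent\emph{Step 4: an early $\sigma$ forces too many false discoveries.}
Work under $\PP_\circ$. Fix $\tau\in(0,\rho')$, and put $T=\lfloor\tau n\rfloor$ and $\bar a=T^{-1}\sum_{t\le T}\alpha_t$. Define $a'$ by $T\pi F(a')=(1-\eta)d$. Since $F$ is concave, $\bar a\ge a'$ on $\{\sigma\le T\}$.

We have $F(a')/F(a_*)\to\rho'/\tau>1$. So Lemma~\ref{lem:gauss}(b) gives $a'/a_*\to(\rho'/\tau)^{1/\kappa}$. As $\pi F(a_*)/a_*\to(1-\alpha)/\alpha$,
\[
\frac{\alpha G(a')}{a'}\ \longrightarrow\ g(\tau):=\alpha+(1-\alpha)(\tau/\rho')^{1/\kappa-1}<1 .
\]

Let $Y$ be a sum of adapted indicators, and let $C$ be the sum of their conditional means. Both $\exp\{\delta Y-(e^\delta-1)C\}$ and $\exp\{-\delta Y+(1-e^{-\delta})C\}$ have expectation at most one. So $|Y-C|\le\delta C+\lambda^2$ with probability at least $1-2e^{-\lambda}$.

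Apply this to $V(T)$, for which $C=(1-\pi)T\bar a$, and to $R(T)$, for which $C\le TG(\bar a)$ by concavity. Note that $Ta'\ge n^{c/2}$ and that $a/G(a)$ is increasing. So on $\{\sigma\le T\}$, outside an event of probability $o(1)$,
\begin{equation}\label{eq:overspend}
\min\Big\{\fdp(T),\ \frac{\sum_{t\le T}\alpha_t}{R(T)+1}\Big\}\ \ge\ (1-o(1))\,\frac{\bar a}{G(\bar a)}\ \ge\ \frac\alpha{g(\tau)}-o(1).
\end{equation}

If the rule is budgeted, \eqref{eq:overspend} contradicts \eqref{eq:budget}, so $\PP_\circ[\sigma\le T]\to0$. By Fatou's lemma, \eqref{eq:missed} then gives $1-\tdr\ge\rho'-o(1)$.

If instead $\fdr(T)\le\alpha$ under $\PP_\circ$, then \eqref{eq:overspend} and Markov's inequality give $\PP_\circ[\sigma\le T]\le g(\tau)+o(1)$. In this case \eqref{eq:missed} gives
\[
1-\tdr\ge\int_0^{\rho'}(1-g(\tau))\,d\tau-o(1)=(1-\alpha)(1-\kappa)\rho'-o(1).
\]
Finally, $1-\kappa=2r/(\beta+r)$, and $\eta$ was arbitrary. Some $\theta$ has power no larger than the average over $\theta$. This proves (a) and (b).
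\end{proof}

\end{document}
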